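# Tight Bounds for Learning a Rank-One Edit of a Gaussian Layer via Orthogonal Equivalence Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pion trains a weight matrix by multiplying it on both sides by orthogonal matrices. We show that this mechanism is polynomially slow on a quadratic loss with condition number one. The task is to attenuate one input direction of an $n\times n$ Gaussian layer. The isospectral manifold contains a point with squared error at most $n^{-1+o(1)}$, and one projected gradient step finds it. Yet every *span-respecting* method has squared error $\Omega(1/t)$ after $t$ steps. This class contains Pion with exact gradients and any step sizes, first-order momentum, RMS scaling or matrix sign normalization. We determine the best constant in the class as $n\to\infty$ and then $t\to\infty$. For erasing the direction, it is $(\pi^2+6)/24$. The bound $\Omega(1/t)$ also holds for every randomized algorithm that outputs two orthogonal factors after $t\le n^{1-\varepsilon}$ matrix–vector products with the layer. Finally, for a small attenuation and a small constant step, the basic Pion update has infinite-width squared error $\Theta(t^{-1/2})$.

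## 1 Introduction

Spectrum-preserving training freezes the singular values of each weight matrix and learns only the singular vectors. In Pion, proposed by Shi et al. [1] as a successor to POET [2], each step is an orthogonal equivalence transformation $W\mapsto RWP$ computed from the gradient. For smooth losses, [1] bounds the smallest squared Lie-algebra gradient over $T$ steps by $O(1/T)$, or by $O(1/\sqrt T)$ under gradient noise. Since Pion is intended for wide layers, one may hope that strong convexity, or better momentum and normalization, gives a linear rate independent of width. We rule this out with the loss $\frac12\|W-W^*\|_F^2$, where $W^*$ attenuates one input direction of a Gaussian initialization. Our results are as follows.

- **A barrier for the Pion family.** Every span-respecting method has squared error $\Omega(1/t)$ at every step $t$. After a change of basis, this covers all three algorithms of [1], including their entrywise second moments and truncated exponentials. A companion bound applies to any initialization and any low-rank edit that moves the spectrum, for orthogonal factors.
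- **The optimal constant.** We construct a span-respecting method that matches our lower bound, leading constant included, as $n\to\infty$ and then $t\to\infty$.
- **Bounds without the span assumption.** Reaching a small error $\rho\ge n^{-1/2+\varepsilon}$ requires a rotation of Frobenius size $\Omega(1/\rho)$. This gives a matrix–vector query lower bound, and a time-averaged bound for every orthogonal method that updates one side at a time.
- **The exact rate of basic Pion.** For a small attenuation and a small constant step, its infinite-width squared error is $\Theta(T^{-1/2})$. The stationarity measure of [1] is $\Theta(T^{-3/2})$.

The main observation is that Pion conserves more than the spectrum. After a low-rank edit, its rotations stay inside Krylov subspaces of the initial weights, whose dimension grows only linearly with time. It therefore also conserves the singular values of a small compression of the weight matrix. The spectral change required by the edit must then be absorbed by about $t$ singular values, whereas the best isospectral matrix spreads it over all $n$.

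## 2 Limits of Pion on a Rank-One Edit

### 2.1 Background and Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Singular values $\sigma_i$ are listed in decreasing order. The loss is $f(W)=\frac12\|W-W^*\|_F^2$, and

$$G_t=W_t-W^*,\qquad \ell_t=\|G_t\|_F^2 .$$

*Basic Pion* is Equation (1) of [1]:

$$G_t^{\rm out}=G_tW_t^\top-W_tG_t^\top,\qquad G_t^{\rm in}=W_t^\top G_t-G_t^\top W_t,\qquad W_{t+1}=e^{-\eta G_t^{\rm out}}\,W_t\,e^{-\eta G_t^{\rm in}}.$$

Its stationarity measure is $S_t=\|G^{\rm in}_t\|_F^2+\|G^{\rm out}_t\|_F^2$.

Fix a unit vector $v$ and $\theta\in(0,1]$. The *attenuation task* has target $W^*=W_0(I-\theta vv^\top)$, so $\theta=1$ erases the input direction $v$. With $y=W_0v$ and $\beta=2\theta-\theta^2$,

$$W^*W^{*\top}=W_0W_0^\top-\beta yy^\top. \tag{1}$$

In the *Gaussian task*, $W_0$ is $n\times n$ with independent $\mathcal N(0,1/n)$ entries, and $v$ is deterministic. "With high probability" means with probability tending to one as $n\to\infty$.

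Let $W^\sharp$ have the singular vectors of $W^*$ and the singular values of $W_0$. It is a nearest isospectral matrix to $W^*=W_0-G_0$, so one projected gradient step produces it. The spectral constraint itself costs almost nothing (Appendix B.1).

**Proposition 2.1 (The target is almost reachable).** *In the Gaussian task, for every $\varepsilon>0$, with high probability $\|W^\sharp-W^*\|_F^2\le n^{-1+\varepsilon}$.*

### 2.2 Span-Respecting Update Rules

A matrix is *supported on* $\mathcal U\times\mathcal V$ if its column space lies in $\mathcal U$ and its row space lies in $\mathcal V$. For square matrices, "supported on $\mathcal U$" means supported on $\mathcal U\times\mathcal U$.

**Definition 2.2.** Starting from $\mathcal U_{-1}=\{0\}$ and $\mathcal V_{-1}=\{0\}$, put

$$\mathcal U_t'=\mathcal U_{t-1}+\operatorname{col}G_t,\qquad \mathcal V'_t=\mathcal V_{t-1}+\operatorname{row}G_t,$$
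$$\mathcal U_t=\mathcal U'_t+W_t\mathcal V'_t,\qquad \mathcal V_t=\mathcal V'_t+W_t^\top\mathcal U'_t .$$

A method is *span-respecting* if $W_{t+1}=R_tW_tP_t$, where $R_t-I$ is supported on $\mathcal U_t$, $P_t-I$ is supported on $\mathcal V_t$, and all singular values of $R_t$ and $P_t$ are at least one. The factors are otherwise arbitrary.

The gradients $G^{\rm out}_t$ and $G^{\rm in}_t$ are supported on $\mathcal U_t$ and $\mathcal V_t$. So are the generators formed from ambient momentum, transported or not, because that buffer is supported on $\mathcal U_t'\times\mathcal V'_t$. Lie-algebra momentum, scalar rescaling, alternation and the matrix sign (with zero mapped to zero) all preserve these supports.

The exponential and Cayley maps give orthogonal factors. The truncation $\mathcal E(A)=I+A+A^2/2$ used in [1] is also allowed, since $\mathcal E(A)^\top\mathcal E(A)=I+A^4/4\succeq I$ for skew-symmetric $A$.

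### 2.3 Hidden Conservation Laws

Let $\mathcal K_0^{\rm out}$ and $\mathcal K_0^{\rm in}$ be the column and row spaces of $W^*-W_0$, and set

$$\mathcal K^{\rm out}_{k+1}=\mathcal K^{\rm out}_k+W_0\mathcal K^{\rm in}_k,\qquad \mathcal K^{\rm in}_{k+1}=\mathcal K^{\rm in}_k+W_0^\top\mathcal K^{\rm out}_k .$$

Write $W^{[k]}$ for the compression of $W$ to $\mathcal K^{\rm out}_k\times\mathcal K^{\rm in}_k$. Write $W_t=\bar R_tW_0\bar P_t$, where $\bar R_t$ and $\bar P_t$ are the accumulated factors. The next two results are proved in Appendix A.

**Proposition 2.3 (Conserved compressions).** *For a span-respecting method and $t\ge1$, the matrices $\bar R_t-I$ and $\bar P_t-I$ are supported on $\mathcal K^{\rm out}_{2t-1}$ and $\mathcal K^{\rm in}_{2t-1}$, and $G_t$ is supported on $\mathcal K^{\rm out}_{2t}\times\mathcal K^{\rm in}_{2t}$. For $k\ge2t-1$ and all $j$,*

$$\sigma_j(W_t^{[k]})\ge\sigma_j(W_0^{[k]}),$$

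*with equality if the factors are orthogonal.*

**Theorem 2.4 (Lower bound for every initialization).** *Let $W_0\ne0$ have any shape. Every span-respecting method satisfies the following for all $t\ge1$.*

*(i) If the factors are orthogonal and $W^*-W_0$ has rank $r\ge1$, then*

$$\ell_t\ge\frac{\big(\sum_i|\sigma_i(W^*)-\sigma_i(W_0)|\big)^2}{r(2t+1)} .$$

*(ii) In the attenuation task,*

$$\ell_t\ge\frac{\beta^2\|W_0v\|^4}{4\|W_0\|_2^2\,t}.$$

In the Gaussian task, (ii) gives $\ell_t\ge(\beta^2/16-o(1))/t$ with high probability, simultaneously for all $t$. By Proposition 2.1, coming within a constant factor of the best isospectral error takes at least $n^{1-o(1)}$ steps.

**Remark 2.5 (Entrywise second moments).** Entrywise normalization need not be span-respecting in a general basis. If $W_0$ is upper bidiagonal and $v=e_1$, however, part (ii) holds for Algorithms 1–3 of [1] exactly as written (Appendix A). Golub–Kahan bidiagonalization [3] brings every attenuation task to this form by orthogonal changes of basis.

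### 2.4 The Optimal Constant

Define

$$\delta(k)=\arg(1+\beta e^{ik})\quad(0<k<\pi),\qquad \kappa=\frac1\pi\int_0^\pi\delta(k)^2\sin^2\frac k2\,dk .$$

For $\theta=1$ we have $\delta(k)=k/2$, and so $\kappa=(\pi^2+6)/24$.

**Theorem 2.6 (Optimal span-respecting rate).** *For each $\theta\in(0,1]$ there is a constant $C$ such that, in the Gaussian task and for each fixed $t\ge1$, the following hold with high probability.*

*(i) Every span-respecting method has $\ell_t\ge\kappa/t-Ct^{-2}$.*

*(ii) An explicit span-respecting method with factors in $SO(n)$ has $\ell_t\le\kappa/t+Ct^{-7/6}$. It computes $\bar R_t$ and $\bar P_t$ from $2t$ matrix–vector products with $W_0$ or $W_0^\top$.*

The method aligns the singular vectors of the two compressions, with a correction at the boundary of the Krylov space. The proof is in Appendix B.

### 2.5 Beyond Span-Respecting Updates

A second obstruction applies to every accurate pair of orthogonal factors, however it was found. Appendix C proves the results of this subsection.

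**Proposition 2.7 (Accuracy requires rotation).** *For each $\theta\in(0,1]$ there is $c_*\in(0,\frac12)$ such that, in the Gaussian task and for every $\varepsilon>0$, the following holds with high probability. For all orthogonal $R,P$ and all $\rho>0$ with $n^{-1+\varepsilon}\le\rho^2\le c_*^2$,*

$$\|RW_0P-W^*\|_F\le\rho\quad\Longrightarrow\quad\|(R-I)W_0\|_F\ge c_*/\rho .$$

**Theorem 2.8.** *For each $\theta\in(0,1]$ there is $c>0$ such that, in the Gaussian task and for every $\varepsilon>0$, each of the following holds with high probability.*

*(i) Suppose a randomized algorithm knows $v$ and $\theta$, accesses $W_0$ only through $q$ adaptive products $W_0x$ or $W_0^\top x$, and outputs orthogonal $R,P$. If $1\le q\le n^{1-\varepsilon}$, then $\|RW_0P-W^*\|_F^2\ge c/q$.*

*(ii) Suppose each step multiplies $W_t$ on one side by an orthogonal matrix, chosen by any rule. Then $\frac1T\sum_{t=0}^T\sqrt{\ell_t}\ge c/\sqrt T$ for all $1\le T\le n^{1-\varepsilon}$.*

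*(iii) Basic Pion with $0<\eta\le1/20$ has $\max_{\sqrt T\le t\le T}\sqrt t\,\ell_t\ge c$ for all $1\le T\le n^{2-\varepsilon}$.*

By (i) and Theorem 2.6(ii), reaching a fixed small squared error $\tau$ at large width takes $\Theta(1/\tau)$ products. An additive update performs the edit exactly with one product. Part (ii) covers the alternate update of [1] under any preconditioner, provided its factors are exactly orthogonal.

### 2.6 The Exact Rate of Basic Pion

For small edits, the exponent in Theorem 2.8(iii) is attained and the lower bound holds at every step. The proof is in Appendix D.

**Theorem 2.9.** *There is an absolute $\theta_0>0$ with the following property. Run basic Pion on the Gaussian task with $0<\theta\le\theta_0$ and $0<\eta\le1/20$. For each $t$, as $n\to\infty$, the quantities $\ell_t$ and $S_t$ converge in probability to deterministic limits $\bar\ell_t$ and $\bar S_t$. For all $T\ge0$,*

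$$\bar\ell_T\asymp(T+1)^{-1/2},\qquad \min_{t\le T}\bar S_t\asymp(T+1)^{-3/2},$$

*with constants depending only on $\theta$ and $\eta$.*

For these step sizes, a width-independent stationarity guarantee for basic Pion therefore cannot improve on $T^{-3/2}$, even at condition number one.

## 3 Related Work and Concluding Remarks

**Related work.** The closest work is [1]. It proves the upper bounds quoted above and gives an example whose minimizer is far from the isospectral manifold. Our target is asymptotically on the manifold. The distance from an adapted weight to that manifold is studied in [4, 5]; our bounds concern the time needed to get close. After symmetric dilation, basic Pion on our loss discretizes Brockett's double-bracket flow [6]. Local linear rates for related iterations depend on an eigenvalue gap [7], which vanishes at large width. We know of no earlier iteration or query lower bound for the problem studied here.

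Several of our tools have classical sources. Span arguments are standard in optimization lower bounds [8, 9]. There the loss is built to contain a chain, whereas here the loss is isotropic and the chain comes from the initialization. Gaussian conditioning is a standard tool for matrix–vector lower bounds [10]. The Weyl–von Neumann and Kato–Rosenblum theorems [11, Chapter X] explain qualitatively why a rank-one edit can be absorbed in Frobenius norm but not in nuclear norm. The function $\delta/\pi$ is, up to sign, Krein's spectral shift [12]. Combining an inequality like Proposition 2.7 with dissipation follows Kohn and Otto [13]. The trapping step in Appendix D adapts the invariance of short arcs for Kuramoto oscillators [14].

**Concluding remarks.** On a wide Gaussian layer, a fixed spectrum can represent the attenuation almost exactly, but multiplicative updates reach it slowly. Within the span-respecting class, Pion's infinite-width rate for small edits can be improved from $t^{-1/2}$ to $\kappa/t$, and no further.

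# Appendix

## A Geometric Structure of Span-Respecting Updates

We use Mirsky's inequality [15]: $\|\operatorname{diag}(\sigma(X)-\sigma(Y))\|\le\|X-Y\|$ in every unitarily invariant norm.

**Proof of Proposition 2.3.** Set $\mathcal K_{-1}=\{0\}$ on both sides. We prove by induction that

$$\mathcal U_{t-1}\subseteq\mathcal K^{\rm out}_{2t-1},\qquad \mathcal V_{t-1}\subseteq\mathcal K^{\rm in}_{2t-1}.$$

This is trivial for $t=0$. Suppose it holds for $t$. Since the subspaces are nested, $\bar R_t-I$ and $\bar P_t-I$ have the stated supports. Each term of

$$W_t-W_0=(\bar R_t-I)W_0+W_0(\bar P_t-I)+(\bar R_t-I)W_0(\bar P_t-I)$$

is then supported on $\mathcal K^{\rm out}_{2t}\times\mathcal K^{\rm in}_{2t}$, and so is $G_t$. It follows that $W_t\mathcal K^{\rm in}_{2t}\subseteq\mathcal K^{\rm out}_{2t+1}$ and $W_t^\top\mathcal K^{\rm out}_{2t}\subseteq\mathcal K^{\rm in}_{2t+1}$. This gives the inclusions for $t+1$.

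For $k\ge2t-1$, the accumulated factors commute with the projections onto $\mathcal K^{\rm out}_k$ and $\mathcal K^{\rm in}_k$. Hence $W_t^{[k]}$ is $W_0^{[k]}$ multiplied by their restrictions. These restrictions have all singular values at least one, and are orthogonal if the factors are. ∎

**Proof of Theorem 2.4.** (i) We have $\dim\mathcal K^{\rm out}_k\le r(k+1)$, so $\operatorname{rank}G_t\le r(2t+1)$. Since $W_t$ has the singular values of $W_0$,

$$\sum_i|\sigma_i(W^*)-\sigma_i(W_0)|\le\|G_t\|_*\le\sqrt{r(2t+1)\,\ell_t}.$$

(ii) Assume $y\neq0$. Then

$$\mathcal K^{\rm out}_{2t-1}=\operatorname{span}\{(W_0W_0^\top)^jy:0\le j<t\},\qquad \mathcal K^{\rm in}_{2t-1}=\operatorname{span}\{(W_0^\top W_0)^jv:0\le j\le t\}.$$

Let $B$, $B^*$ and $B'$ be the compressions of $W_0$, $W^*$ and $W_t$ to these spaces. They have at most $t$ rows, and $B^*B^{*\top}=BB^\top-\beta yy^\top$. Thus $\sigma_j(B')\ge\sigma_j(B)\ge\sigma_j(B^*)$, and Mirsky's inequality gives

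$$\ell_t\ge\|B'-B^*\|_F^2\ge\sum_j\big(\sigma_j(B)-\sigma_j(B^*)\big)^2. \tag{2}$$

By Cauchy–Schwarz,

$$\beta\|y\|^2=\sum_j\big(\sigma_j(B)^2-\sigma_j(B^*)^2\big)\le2\|W_0\|_2\sqrt{t\,\ell_t}. \qquad ∎$$

**Proof of Remark 2.5.** Both Gram matrices of $W_0$ are tridiagonal, and $v$ and $y$ are multiples of $e_1$. So all the spaces $\mathcal K_k$ are coordinate subspaces. The entrywise operations in [1] keep zero entries zero.

The induction above therefore keeps the ambient buffers supported on $\mathcal K^{\rm out}_{2t}\times\mathcal K^{\rm in}_{2t}$. It keeps the Lie-algebra buffers, $R_t-I$ and $P_t-I$ supported on the corresponding $\mathcal K_{2t+1}$. The generators remain skew-symmetric, so the factors have singular values at least one. The proof of (ii) applies unchanged. ∎

## B The Gaussian Layer

### B.1 Random Matrix Facts

We use four known results.

- **(F1)** [3, 16] There are orthonormal bases in which $v=e_1$ and $W_0$ is upper bidiagonal, with $(W_0)_{ii}=b_{2i-1}$ and $(W_0)_{i,i+1}=b_{2i}$. Here $\sqrt n\,b_j$ has the $\chi$ distribution with $n-\lfloor j/2\rfloor$ degrees of freedom, so $b_j\to1$ in probability for fixed $j$. The first $t$ output and $t+1$ input basis vectors are computed with $2t$ products.
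- **(F2)** [17] $\Pr(\|W_0\|_2>2+s)\le e^{-ns^2/2}$ for $s>0$.
- **(F3)** [18, Eq. (1.13)] Let the semicircle law on $[-2,2]$ have mass $i/(2n)$ to the right of $\gamma_i$. For each $\varepsilon>0$, with high probability, $|\sigma_i(W_0)-\gamma_i|\le n^{\varepsilon-2/3}i^{-1/3}$ for all $n^\varepsilon\le i\le n$.
- **(F4)** [19, Theorem 2.4 and Remark 2.6] Let $m$ be the Stieltjes transform of the density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $[0,4]$. For each $\varepsilon>0$, we have $v^\top(W_0^\top W_0-\zeta)^{-1}v-m(\zeta)\to0$ in probability, uniformly over $\operatorname{Re}\zeta\in[0.2,3.8]$ and $n^{-1+\varepsilon}\le\operatorname{Im}\zeta\le1$.

**Proof of Proposition 2.1.** Write $\sigma_i=\sigma_i(W_0)$ and $\sigma_{n+1}=0$. By (1) and interlacing,

$$\|W^\sharp-W^*\|_F^2\le\sum_i(\sigma_i-\sigma_{i+1})^2 .$$

The quantiles satisfy $\gamma_i-\gamma_{i+1}=O(n^{-2/3}i^{-1/3})$, $2-\gamma_i=O((i/n)^{2/3})$ and $\gamma_n=0$. Let $i_0=\lceil n^\varepsilon\rceil$. By (F3), the terms with $i\ge i_0$ sum to $O(n^{2\varepsilon-1})$. The other terms sum to at most $(\sigma_1-\sigma_{i_0})^2$, which is $O(n^{2\varepsilon-1})$ by (F2) and (F3). Since $\varepsilon$ is arbitrary, the claim follows. ∎

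### B.2 The Limiting Bidiagonal Matrix

For $a\in[0,1]$, let $B(a)$ be the $d\times(d+1)$ upper bidiagonal matrix whose $(1,1)$ entry is $a$ and whose other bidiagonal entries are $1$. Put $\beta=1-a^2$, which agrees with Section 2 when $a=1-\theta$. Differentiation gives

$$\delta'(k)=\frac12-\frac{1-\beta^2}{2|1+\beta e^{ik}|^2}.$$

Hence $0\le\delta(k)\le k/2$, and $\delta'$ is bounded for each fixed $a$, including $a=0$.

**Lemma B.1.** *For $1\le j\le d$, the equation $(d+1)k-\delta(k)=j\pi$ has a unique solution $k_j\in(0,\pi)$, and $\frac{j\pi}{d+1}\le k_j\le\frac{j\pi}{d+1/2}$. Put $\nu_j=\sqrt{(d+1-\delta'(k_j))/2}$. The singular values of $B(a)$ are $\sigma_j=2\cos(k_j/2)$. The left and right unit singular vectors $x_j,z_j$ can be chosen smooth in $a$, with*

$$z_j(d+1)=\frac{\sin(k_j/2)}{\nu_j},\qquad |x_j(1)|=\frac{\sin k_j}{\nu_j|1+\beta e^{ik_j}|},\qquad |z_j(1)|=\frac{a\sin(k_j/2)}{\nu_j|1+\beta e^{ik_j}|}.$$

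*The kernel is spanned by $z_0=(-1)^d(1,-a,a,\dots,(-1)^da)/\sqrt{1+a^2d}$.*

**Proof.** The left side of the equation has derivative at least $d+\frac12$, and it lies between $(d+\frac12)k$ and $(d+1)k$. This gives existence, uniqueness, the bounds on $k_j$, and smoothness in $a$.

We have $B(a)B(a)^\top=\operatorname{tridiag}(1,2,1)-\beta e_1e_1^\top$. The vector with entries $\sin((d+1-l)k)$, $1\le l\le d$, is an eigenvector with eigenvalue $2+2\cos k$ exactly when

$$\sin((d+1)k)+\beta\sin(dk)=0 .$$

This is equivalent to $(d+1)k-\delta(k)\in\pi\mathbb Z$. At such a $k$,

$$\sin((2d+1)k)=\sin(2\delta-k)=\frac{(\beta^2-1)\sin k}{|1+\beta e^{ik}|^2},\qquad |\sin(dk)|=|\sin(k-\delta)|=\frac{\sin k}{|1+\beta e^{ik}|}.$$

The squared norm of the eigenvector is $\frac{2d+1}4-\frac{\sin((2d+1)k)}{4\sin k}$, which equals $\nu_j^2$ at $k=k_j$. Dividing by $\nu_j$ defines $x_j$. The formulas for $z_j=B(a)^\top x_j/\sigma_j$ and for $z_0$ follow directly. ∎

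Write $B(a)=U(a)\Sigma(a)V(a)^\top$, where $U=[x_1,\dots,x_d]$ and $V=[z_1,\dots,z_d,z_0]$. From now on $a=1-\theta$. The solutions for $B(1)$ are $k_j^\circ=j\pi/(d+1)$, and $k_j-k_j^\circ=\delta(k_j)/(d+1)$. Therefore

$$\sigma_j(B(1))-\sigma_j(B(a))=\frac{\delta(k_j^\circ)\sin(k_j^\circ/2)}{d+1}+O(d^{-2}).$$

Squaring and summing gives a Riemann sum of a Lipschitz function, so

$$\Lambda_d:=\|\Sigma(1)-\Sigma(a)\|_F^2=\kappa/d+O(d^{-2}). \tag{3}$$

### B.3 Proof of Theorem 2.6

**Lower bound.** Use the bases of (F1) and take $d=t$. The matrices $B$ and $B^*$ in (2) are the leading $t\times(t+1)$ blocks of $W_0$ and $W^*$. They converge in probability to $B(1)$ and $B(a)$. Now (3) gives (i).

**Construction.** Let $p$ and $p^*$ be the last rows of $V(1)$ and $V(a)$, viewed as vectors. By Lemma B.1, $|p_j-p_j^*|=O(t^{-3/2})$ for $1\le j\le t$. The kernel coordinates satisfy $0\le p_0^*\le p_0=(t+1)^{-1/2}$. When $\theta=1$ their difference is too large to ignore, so we correct it using the smallest singular directions.

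Let $M=\lceil t^{1/3}\rceil$ and $\mathcal I=\{0\}\cup\{t-M+1,\dots,t\}$. Then

$$\|p_{\mathcal I}\|^2=\Omega(M/t),\qquad \big|\|p_{\mathcal I}\|^2-\|p^*_{\mathcal I}\|^2\big|=O(1/t).$$

So the two norms differ by $O((Mt)^{-1/2})=O(t^{-2/3})$. Choose a planar rotation $\Gamma$, acting only on the coordinates in $\mathcal I$, such that $(\Gamma^\top p)_{\mathcal I}$ is a positive multiple of $p^*_{\mathcal I}$. The singular values of $B(1)$ indexed by $\mathcal I$ are $O(M/t)$. Hence

$$\|\Gamma^\top p-p^*\|=O(t^{-2/3}),\qquad\|\Sigma(1)(\Gamma-I)\|_F=O(t^{-2/3}).$$

Define $\hat R_t=U(a)U(1)^\top$ and $\hat P_t=V(1)\Gamma V(a)^\top$. Both have determinant one, because $U$ and $V$ are continuous in $a$. They satisfy

$$\|\hat R_tB(1)\hat P_t-B(a)\|_F\le\sqrt{\Lambda_t}+O(t^{-2/3}),\qquad\|\hat P_t^\top e_{t+1}-e_{t+1}\|=O(t^{-2/3}). \tag{4}$$

If $\hat P_t^\top e_{t+1}=e_{t+1}$, compose $\hat P_t$ with a planar rotation of angle $1/t$ that moves $e_{t+1}$. This preserves (4).

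The method sets $\bar R_t=\hat R_t\oplus I$ and $\bar P_t=\hat P_t\oplus I$ in the bases of (F1), for $1\le t<n$. Outside the leading block, only row $t+1$ changes. Thus

$$\ell_t=\|\hat R_tB\hat P_t-B^*\|_F^2+b_{2t+1}^2\|\hat P_t^\top e_{t+1}-e_{t+1}\|^2 .$$

The error bound in (ii) follows from (F1), (3) and (4).

**The method is span-respecting.** It suffices to show, for $t\le n-2$, that $\mathcal U_t$ and $\mathcal V_t$ are spanned by the first $t+1$ and $t+2$ coordinate vectors. This holds for $t=0$.

Assume it for $t-1$. Row $t+1$ of $G_t$ is nonzero and all later rows vanish, so $e_{t+1}\in\mathcal U'_t$. The last nonzero coordinate of $W_t^\top e_{t+1}$ is $b_{2t+2}$, in position $t+2$, so $e_{t+2}\in\mathcal V_t$. The reverse inclusions were proved in Appendix A. ∎

## C Rotation and Accuracy

### C.1 Proof of Proposition 2.7

Let $A=W_0W_0^\top$ and $A^*=A-\beta yy^\top$. By (F1) and (F2), with high probability,

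$$\|W_0\|_2\le2.1,\qquad\|y\|^2=1+o(1),\qquad\|(A^*-2I)y\|^2=1+\beta^2+o(1).$$

Also $y^\top(A-\zeta)^{-1}y=1+\zeta\,v^\top(W_0^\top W_0-\zeta)^{-1}v$. The function $1+\zeta m(\zeta)$ is the Stieltjes transform of the density $\frac1{2\pi}\sqrt{x(4-x)}$. So (F4) gives an absolute $c_0\in(0,1]$ such that, with high probability,

$$\operatorname{Im}\,y^\top(A-x-iw)^{-1}y\ge c_0\qquad\text{for } x\in[0.2,3.8],\ n^{-1+\varepsilon}\le w\le1. \tag{5}$$

Work on these events, and set $c_*=c_0\beta^2/400$. Suppose $\|RW_0P-W^*\|_F\le\rho$. Put

$$F=RAR^\top-A^*,\qquad z=R^\top y,\qquad K=R-I .$$

Then $\|F\|_F\le5\rho$ and

$$\beta yz^\top=AK-KA+FR. \tag{6}$$

Let $\Pi$ be the spectral projection of $A$ onto $[0.2,3.8]$. For large $n$,

$$\|(A-2I)z\|=\|(A^*-2I+F)y\|\le1.5 .$$

Hence $\|\Pi z\|^2\ge\|y\|^2-(1.5/1.8)^2\ge1/4$.

In an eigenbasis of $A$, with eigenvalues $\mu_i$, define the seminorm

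$$|X|_w^2=\sum_{j:\,\mu_j\in[0.2,3.8]}\ \sum_i\frac{w^2X_{ij}^2}{w^2+(\mu_i-\mu_j)^2}.$$

By (5), $|yz^\top|_w^2\ge c_0w/4$. On the right side of (6), $|FR|_w\le5\rho$ and

$$|AK-KA|_w\le w\|K\Pi\|_F\le\sqrt5\,w\|KW_0\|_F .$$

Therefore

$$\tfrac\beta2\sqrt{c_0w}\le\sqrt5\,w\|KW_0\|_F+5\rho .$$

Take $w=\rho^2/c_*$, which lies in $[n^{-1+\varepsilon},1]$. The left side becomes $10\rho$, and so $\|KW_0\|_F\ge\sqrt5\,c_*/\rho$. ∎

### C.2 A Descent Lemma

Let $\mathcal D(W)=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$, and write $[X,Y]=XY-YX$. For basic Pion, put $H_t=\mathcal D(W_t)$, $N=\mathcal D(W^*)$ and $E_t=H_t-N$. Then

$$\Omega_t:=[N,E_t]=\operatorname{diag}(-G^{\rm out}_t,G^{\rm in}_t),\qquad H_{t+1}=e^{\eta\Omega_t}H_te^{-\eta\Omega_t}.$$

Moreover $\|E_t\|_F^2=2\ell_t$ and $\|\Omega_t\|_F^2=S_t$.

**Lemma C.1.** *Suppose $\|W_0\|_2,\|W^*\|_2\le2.1$ and $0<\eta\le1/20$. Then $\ell_{t+1}\le\ell_t-\eta S_t/2$, and for $s<t$,*

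$$\|\bar R_t-\bar R_s\|_F\le\sqrt{(t-s)\,\ell_s}. \tag{7}$$

**Proof.** Let $H(u)=e^{u\Omega_t}H_te^{-u\Omega_t}$. The function $\frac12\|H(u)-N\|_F^2$ equals a constant minus $\langle H(u),N\rangle$. Its derivative at zero is $-S_t$. Its second derivative is

$$\langle[\Omega_t,H(u)],[\Omega_t,N]\rangle\le4(2.1)^2S_t\le S_t/\eta .$$

This proves the descent inequality. Summing it and applying Cauchy–Schwarz,

$$\|\bar R_t-\bar R_s\|_F\le\sum_{j=s}^{t-1}\eta\sqrt{S_j}\le\sqrt{2\eta(t-s)\ell_s}. \qquad ∎$$

### C.3 Proof of Theorem 2.8

Throughout, we apply Proposition 2.7 with $\varepsilon/4$ in place of $\varepsilon$.

**(i)** Fix the internal randomness, and give the algorithm $W_0v$ for free. Let $\Pi_{\rm in}$ project onto the orthogonal complement of all vectors multiplied by $W_0$. Define $\Pi_{\rm out}$ likewise for $W_0^\top$.

Each query is a linear observation determined by the earlier answers. By successive Gaussian conditioning, the law of $W_0$ given the transcript is that of a fixed matrix plus $\Pi_{\rm out}Z\Pi_{\rm in}$, where $Z$ has independent $\mathcal N(0,1/n)$ entries. The transcript also determines $R$, $P$ and $W^*-W_0$. So the error matrix is a fixed matrix plus

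$$L(Z)=R\,\Pi_{\rm out}Z\Pi_{\rm in}P-\Pi_{\rm out}Z\Pi_{\rm in}.$$

Replacing $(R,P)$ by $(-R,-P)$ if necessary, assume $\operatorname{tr}(\Pi_{\rm out}R)\ge0$. For large $n$,

$$\mathbb E\|L(Z)\|_F^2=\frac2n\Big(\operatorname{tr}\Pi_{\rm out}\operatorname{tr}\Pi_{\rm in}-\operatorname{tr}(\Pi_{\rm out}R)\operatorname{tr}(\Pi_{\rm in}P)\Big)\ge\frac12\|(R-I)\Pi_{\rm out}\|_F^2 .$$

Here we used $\operatorname{tr}(\Pi_{\rm in}P)\le\operatorname{tr}\Pi_{\rm in}$ and $\operatorname{tr}\Pi_{\rm in}\ge n/2$.

Suppose first that $\|(R-I)\Pi_{\rm out}\|_F^2\ge8$. Then the norm of the error has conditional second moment at least $4$. It is 2-Lipschitz in $Z$, so the Gaussian Poincaré inequality bounds its conditional variance by $4/n$. It therefore exceeds $1$ with conditional probability $1-O(1/n)$.

Otherwise $\|R-I\|_F^2\le8+4q\le12q$, so $\|(R-I)W_0\|_F<8\sqrt q$ whenever $\|W_0\|_2\le2.1$. Proposition 2.7 with $\rho=c_*/(8\sqrt q)$ shows that the squared error exceeds $c_*^2/(64q)$.

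**(ii)** On a left step, $\|(\bar R_{t+1}-\bar R_t)W_0\|_F=\|W_{t+1}-W_t\|_F$. On a right step, $\bar R_t$ does not change. With $D=\sum_{t=0}^T\sqrt{\ell_t}$, we obtain $\|(\bar R_t-I)W_0\|_F\le2D$ for all $t\le T$.

Suppose $D\le c_*\sqrt T$. Then some $t\le T$ has $\sqrt{\ell_t}\le c_*/\sqrt T$. Proposition 2.7 gives $2D\ge\sqrt T$, which contradicts $c_*<\frac12$.

**(iii)** Let $s=\lceil\sqrt T\rceil$. Suppose $\ell_t\le\mu^2t^{-1/2}$ for all $s\le t\le T$, where $0<\mu\le c_*$ is a constant. Apply (7) to $[0,s]$ and to the intervals $[2^js,\min(2^{j+1}s,T)]$. Since $\ell_0\le2$ with high probability,

$$\|\bar R_T-I\|_F\le\sqrt{2s}+\sum_{j\ge0:\,2^js<T}\mu(2^js)^{1/4}\le CT^{1/4}$$

for an absolute $C$. Proposition 2.7 with $\rho=\mu T^{-1/4}$ now gives $2.1C\ge c_*/\mu$. This fails for a sufficiently small $\mu$ depending only on $\theta$. ∎

## D Convergence Analysis of Basic Pion

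### D.1 A Local Estimate Without a Spectral Gap

We use the notation of Appendix C.2. If $H_0=Q_0NQ_0^\top$ with $Q_0$ orthogonal, then $H_t=Q_tNQ_t^\top$, where $Q_{t+1}=e^{\eta\Omega_t}Q_t$.

**Lemma D.1.** *Assume $\|N\|_2\le2$, $0<\eta\le1/20$, $\|Q_0-I\|_2\le1/8$ and $\ell_0\le64^{-2}$. For every real matrix $Z$ with $\|Z-I\|_2\le1/4$ and every $t$,*

$$\tfrac12\ell_t-\|[N,Z]\|_F^2\le\|Q_t-Z\|_F\sqrt{S_t}, \tag{8}$$

$$\|Q_t-Z\|_F^2+\eta t\,\ell_t\le\|Q_0-Z\|_F^2+2\eta t\|[N,Z]\|_F^2+\ell_0. \tag{9}$$

**Proof.** Since $\Omega_t$ is skew-symmetric,

$$\|Q_{t+1}-Q_t\|_F^2\le\eta^2S_t,\qquad\|Q_{t+1}-Q_t-\eta\Omega_tQ_t\|_*\le\eta^2S_t/2. \tag{10}$$

Lemma C.1 gives $\sum_t\eta^2S_t\le2\eta\ell_0\le\ell_0/10$.

*Step 1: $\|Q_t-I\|_2\le1/4$ for all $t$.* Let $Y_t=I-(Q_t+Q_t^\top)/2$, so that $\|Q_t-I\|_2^2=2\|Y_t\|_2$. Let $D_t$ be the positive part of $Y_t-I/128$. Then $D_0=0$, and $\|D_t\|_F$ is the distance from $Y_t$ to the set $\{Y\preceq I/128\}$.

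Assume the claim up to time $t$. Take a unitary eigenbasis of $Q_t$, with eigenvalues $e^{i\phi_j}$ and $|\phi_j|\le\pi/2$. In this basis,

$$(\Omega_t)_{jj}=2i\sum_k|N_{jk}|^2\sin(\phi_k-\phi_j).$$

The function $h(\phi)=(1-\cos\phi-1/128)_+\sin\phi$ is nondecreasing on $[-\pi/2,\pi/2]$. Therefore

$$\langle D_t,\Omega_tQ_t\rangle=\sum_{j,k}|N_{jk}|^2\big(h(\phi_j)-h(\phi_k)\big)\sin(\phi_j-\phi_k)\ge0 .$$

Using this, (10) and $\|D_t\|_2\le1$,

$$\|D_{t+1}\|_F^2\le\|D_t+Y_{t+1}-Y_t\|_F^2\le\|D_t\|_F^2+2\eta^2S_t .$$

Summing gives $\|D_{t+1}\|_F^2\le\ell_0$. Thus $\|Y_{t+1}\|_2\le1/128+1/64<1/32$, which closes the induction.

*Step 2: comparison with $Z$.* Step 1 gives $\|ZQ_t^\top-I\|_2\le1/2$. Also $[N,Q_t^\top]=Q_t^\top E_t$. Hence

$$\begin{aligned}\langle Z,\Omega_tQ_t\rangle&=\langle[N,ZQ_t^\top],E_t\rangle\\&=\langle[N,Z]Q_t^\top,E_t\rangle+\langle ZQ_t^\top E_t,E_t\rangle\\&\ge\tfrac14\|E_t\|_F^2-\|[N,Z]\|_F^2 .\end{aligned}$$

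Since $\langle Q_t,\Omega_tQ_t\rangle=0$, Cauchy–Schwarz gives (8). By (10),

$$\|Q_{t+1}-Z\|_F^2-\|Q_t-Z\|_F^2=-2\langle Z,Q_{t+1}-Q_t\rangle\le-\eta\ell_t+2\eta\|[N,Z]\|_F^2+\tfrac54\eta^2S_t .$$

Summing, and using that $\ell_t$ is nonincreasing, gives (9). ∎

### D.2 Comparison Matrices

Take the initialization $B(1)$ and the isospectral target $B^\sharp=U(a)\Sigma(1)V(a)^\top$, where $a=1-\theta\ge1/2$.

For $s\in[\frac12,1]$, the matrix $J(s)=\mathcal D(B(s))$ has simple eigenvalues $\lambda_{\pm j}(s)=\pm\sigma_j$ and $\lambda_0=0$. Its eigenvectors are $\psi_{\pm j}=(x_j,\pm z_j)/\sqrt2$ and $\psi_0=(0,z_0)$. Let $\Psi(s)$ have these vectors as columns. Then $N=\mathcal D(B^\sharp)$ has eigenvectors $\psi_i(a)$ and eigenvalues $\lambda_i(1)$. So $H_0=Q_0NQ_0^\top$ with $Q_0=\Psi(1)\Psi(a)^\top$.

**Lemma D.2.** *There is an absolute $C$ such that $\|Q_0-I\|_2\le C\theta$. For each $w\ge1/d$ there is a real matrix $Z$ with*

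$$\|Z-I\|_2\le\|Q_0-I\|_2,\qquad\|[N,Z]\|_F^2\le Cw,\qquad\|Q_0-Z\|_F^2\le C/w .$$

**Proof.** The derivative $J'=dJ/ds$ exchanges two coordinate vectors and annihilates the others. Let $\alpha_i,\tilde\alpha_i$ be these two coordinates of $\psi_i(s)$, and put $m_i(s)=\alpha_i^2+\tilde\alpha_i^2$. Then $\sum_im_i(s)=2$. Let $g_i(s)$ be the distance from $\lambda_i(s)$ to the nearest other eigenvalue.

In Lemma B.1 we now have $|1+\beta e^{ik}|\ge1/4$, $\nu_j^2\ge d/2$ and $k_{j+1}-k_j\ge\pi/(2d+2)$. Together with the bounds on $k_j$, this gives

$$m_{\pm j}=O(j^2/d^3),\qquad m_0=O(1/d),\qquad g_{\pm j}=\Omega(j/d^2),\qquad g_0=\Omega(1/d),$$

with absolute constants. In particular,

$$m_i(s)\le C\min\{g_i(s),1/d\}. \tag{11}$$

The matrix $\Psi^\top\Psi'$ has zero diagonal and off-diagonal entries $(\alpha_i\tilde\alpha_l+\tilde\alpha_i\alpha_l)/(\lambda_l-\lambda_i)$. The weighted Hilbert inequality [20] states that, for distinct reals $\lambda_i$ with nearest-neighbor distances $g_i$, the matrix with zero diagonal and entries $\sqrt{g_ig_l}/(\lambda_l-\lambda_i)$ has spectral norm at most $3\pi/2$. With (11), it gives $\|\Psi'(s)\|_2\le C$. Integrating over $[a,1]$ proves the first claim.

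Now work in the eigenbasis of $N$, and write $\lambda_i=\lambda_i(1)$. The matrix $M=[Q_0,N]=E_0Q_0$ has entries $\langle\psi_i(a),E_0\psi_l(1)\rangle$. Decompose

$$E_0=\theta J'+(J(a)-N).$$

The second term has squared Frobenius norm $2\Lambda_d$. This is at most $C/d$, since $0\le k_j-k_j^\circ\le\pi/(2d+2)$. For the first term,

$$\langle\psi_i(a),J'\psi_l(1)\rangle^2\le m_i(a)\,m_l(1).$$

By (11), the weights $m_l(1)$ of the eigenvalues in any interval of length $2w$ sum to at most $C(w+1/d)$. Therefore

$$\sum_{|\lambda_i-\lambda_l|\le w}M_{il}^2\le Cw\qquad\text{for all }w\ge1/d. \tag{12}$$

Define $Z_{il}=(Q_0)_{il}\,(1-|\lambda_i-\lambda_l|/w)_+$. The triangular function is the Fourier transform of a probability measure, so $Z$ is an average of unitary conjugates of $Q_0$. This gives the bound on $\|Z-I\|_2$. The bound on $[N,Z]$ follows from (12). Finally, applying (12) at the scales $2^jw$ gives

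$$\|Q_0-Z\|_F^2=\sum_{i\ne l}\frac{M_{il}^2}{\max\{w,|\lambda_i-\lambda_l|\}^2}\le\frac Cw . \qquad ∎$$

### D.3 Proof of Theorem 2.9

**The limit.** Basic Pion is equivariant under orthogonal changes of basis, so we use (F1). By Proposition 2.3, $\ell_t$ and $S_t$ are continuous functions of the leading $(t+3)\times(t+3)$ block of the bidiagonal matrix. They therefore converge in probability to their values for the initialization $B(1)$ and target $B(a)$, with any $d\ge t+3$.

On matrices of spectral norm at most $2$, a Pion step and its gradients are Lipschitz in $(W,W^*)$ in Frobenius norm. The constants do not depend on $d$, because the exponential is 1-Lipschitz on skew-symmetric matrices. Since $\|B^\sharp-B(a)\|_F^2=\Lambda_d\to0$, the run with target $B^\sharp$ also has $\ell_t\to\bar\ell_t$ and $S_t\to\bar S_t$ as $d\to\infty$.

That run has $\sqrt{\ell_0}\le\theta+\sqrt{\Lambda_d}$. By Lemma D.2, there is an absolute $\theta_0>0$ such that it satisfies the hypotheses of Lemma D.1 whenever $\theta\le\theta_0$ and $d$ is large. Constants below may depend on $\theta$ and $\eta$.

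**Upper bounds.** For $t\ge1$, use (9) with the matrix $Z$ of Lemma D.2 at $w=(t+1)^{-1/2}$, and let $d\to\infty$. This gives $\bar\ell_t\le C(t+1)^{-1/2}$, which also holds at $t=0$. Summing the descent inequality over $\lfloor T/2\rfloor\le t\le T$ then gives $\min_{t\le T}\bar S_t\le C(T+1)^{-3/2}$.

**Lower bound on the error.** Fix $t$. In the Gaussian task, with high probability, $\ell_s\le2C(s+1)^{-1/2}$ for all $s\le t$. Applying (7) on dyadic intervals gives

$$\|(\bar R_t-I)W_0\|_F\le C'(t+1)^{1/4},$$

where $C'$ does not depend on $t$. Choose $0<c_1<\min\{c_*,c_*/C'\}$. Proposition 2.7 with $\rho=c_1(t+1)^{-1/4}$ forces $\ell_t>\rho^2$ with high probability. Hence $\bar\ell_t\ge c_1^2(t+1)^{-1/2}$.

**Lower bound on stationarity.** Return to the run with target $B^\sharp$. Take $w=c_2(t+1)^{-1/2}$, where $c_2>0$ is independent of $t$ and small enough that $\|[N,Z]\|_F^2\le\bar\ell_t/4$. By (9), $\|Q_t-Z\|_F^2\le C(t+1)^{1/2}$. Letting $d\to\infty$ in (8),

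$$\bar S_t\ge\frac{(\bar\ell_t/4)^2}{C(t+1)^{1/2}}\ge c\,(t+1)^{-3/2}.$$

This holds for every $t$, which completes the proof. ∎

## E Limitations

The results concern one linear layer with exact gradients and exact arithmetic. They do not determine the worst-case stationarity rate over all smooth losses. The method of Theorem 2.6 uses the structure of the task and serves only to show that the lower bound is sharp; we have not shown that Pion with momentum attains $O(1/t)$. Theorem 2.9 requires a small attenuation, and for larger ones we prove only lower bounds for basic Pion. Bilateral Pion with entrywise second moments is covered in the bidiagonal basis, but not in the original Gaussian basis.
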